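# Stability without Inflation: Valid Inference for Exact Thompson Sampling via the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald intervals computed from Thompson Sampling (TS) data can undercover, because the pull counts of nearly tied arms remain random. Inflating the posterior variance repairs this, but it abandons posterior sampling and multiplies the logarithmic regret by a diverging factor. We show that neither sacrifice is needed. For a class of exchangeable priors containing the usual flat prior, exact TS is stable in the sense of Lai and Wei if and only if the prior distribution of the gaps is slowly varying at zero. Stability then holds uniformly over all instances with bounded gaps and sub-Gaussian noise, and we give an explicit formula for every pull count. Ordinary Wald intervals are therefore uniformly valid. One fixed prior achieves this together with the Lai–Robbins constant and worst-case regret $O(\sqrt{T\log\log T})$. Other fixed priors come within any prescribed diverging factor of $\sqrt T$, a rate known to be incompatible with stability.

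## 1 Introduction

A bandit experiment usually has two purposes: to assign good treatments while it runs, and to estimate their effects once it ends. Thompson Sampling [1], which plays each arm with its posterior probability of being best, serves the first purpose well. It serves the second poorly. When two arms are nearly tied, the noise in the sample means also determines the sample sizes, and the normal approximation fails.

Halder, Pan and Khamaru [2] restored normality by multiplying the posterior variance by a factor $\gamma_T\to\infty$. Each inferior arm is then pulled $\gamma_T$ times as often as the Lai–Robbins bound [3] requires, which they interpret as a trade-off between regret and inference.

In this paper we ask whether posterior sampling itself can support classical inference with no such loss. We show that it can, and we identify the property of the prior that decides the matter.

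### 1.1 Related work

One approach to adaptive data changes the analysis, through reweighted estimators [4] or confidence sequences [5]. Another keeps the classical analysis and proves that the design is *stable*, meaning that its pull counts are asymptotically deterministic [6]. UCB is stable [7, 8, 9], and [9] describes its counts for gaps that vary with the horizon. Regularized mirror descent is also stable [10]. On the other hand, worst-case regret $O(\sqrt T)$ rules out stability [10, 11].

For standard Gaussian TS, Han [12] proved that an arm is stable exactly when it is suboptimal or uniquely optimal. Yan and Zhong [13] extended [2] to any number of optimal arms, sub-Gaussian rewards and arbitrarily slow inflation, and they also treated a mean bonus. Their stability theorems concern a fixed instance, and both of their rules exceed the Lai–Robbins count by a diverging factor. Another regularized variant appears in [14].

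The closest proposal to ours is due to Pawel and Held [15], and the idea of stabilizing TS by prior mass on a tie is theirs. They place an atom on the hypothesis that all arms are equal. Under that hypothesis they prove that the randomization probabilities become uniform, and they study coverage by simulation. Our priors also cover partial ties and need not have atoms. The main work here concerns instances that are close to a tie without being one.

### 1.2 Contributions

We study priors under which the gaps to the best arm are drawn from a measure $G$.

- **A characterization.** Under a mild regularity condition, exact TS is stable if and only if $G([0,2r])/G([0,r])\to1$ as $r\downarrow0$ (Theorem 1).
- **Uniform inference.** In that case one formula gives all pull counts, uniformly over the gaps, and Wald intervals are uniformly valid. This may be unexpected, since estimators that favor exact ties typically behave badly near ties [16].
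- **No first-order price.** If $G$ has an atom at zero, the expected regret attains the Lai–Robbins constant. We also determine the order of the worst-case regret for every stabilizing $G$ (Theorem 2).

To our knowledge, these are the first guarantees of stability at every instance for exact posterior sampling.

## 2 Multi-armed bandits and Thompson sampling

Fix $K\ge2$. The $n$-th pull of arm $a$ returns $\mu_a+\xi_{a,n}$. The noise variables are independent, are identically distributed within each arm, and satisfy $\mathbb E e^{z\xi_{a,n}}\le e^{z^2/2}$ for all real $z$. After $t$ rounds, $n_{a,t}$, $\widehat\mu_{a,t}$ and $\widehat\sigma^2_{a,t}$ denote the count, sample mean and sample variance of arm $a$.

Put $\Delta_a=\max_b\mu_b-\mu_a$, and label the arms so that $0=\Delta_1\le\dots\le\Delta_K$. The regret is $\mathcal R(T)=\sum_a\Delta_a\,\mathbb E n_{a,T}$. Let $\mathcal P_D$ be the class of instances with $\Delta_K\le D$, where $0<D<\infty$.

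**Definition 1.** A measure $G$ on $[0,\infty)$ is *regular* if it consists of an atom of mass $\kappa\ge0$ at zero and a positive, nonincreasing density $g$ that is integrable near zero and satisfies $\sup_r g(r)/g(2r)<\infty$. We write $G(r)=G([0,r])$.

The *gap prior* $\Pi_G$ on the mean vector $\theta$ is defined as follows. Choose a leader $A$ uniformly from $[K]$ and a level $m$ from the flat prior. Set $\theta_A=m$ and $\theta_b=m-\delta_b$ for $b\ne A$, where the $\delta_b$ are drawn independently from $G$. Given $\theta$, the leader is uniform on the set of best arms.

With the $\mathcal N(\theta_a,1)$ likelihood, the posterior density of $(A,m)$ is

$$
\pi_t(a,m)\propto\phi_a(m)\prod_{b\ne a}L_b(m),\qquad
\phi_b(m)=e^{-n_{b,t}(m-\widehat\mu_{b,t})^2/2},\qquad
L_b(m)=\int\phi_b(m-\delta)\,G(d\delta). \tag{1}
$$

It is proper once every arm has been pulled, because $L_b\le G(1)+\sqrt{2\pi}\,g(1)$. For other reward distributions we keep this likelihood as a working model.

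> **Algorithm 1 (Thompson Sampling with prior $\Pi_G$).** Pull each arm once. For $t\ge K$, draw $(A_{t+1},m_{t+1})\sim\pi_t$ and pull $A_{t+1}$.

This is exact TS with uniform tie-breaking. It does not use the horizon, and its selection probabilities $p_{a,t}=\pi_t(A=a)$ require only one-dimensional integrals. When $G$ is Lebesgue measure, it is standard Gaussian TS. For two arms, every exchangeable, translation-invariant prior is a gap prior.

## 3 Statistical inference with Thompson sampling

**Definition 2.** An algorithm is *stable* at an instance if there are deterministic $n^\star_{a,T}\to\infty$ such that $n_{a,T}/n^\star_{a,T}\to1$ in probability for every $a$. It is *uniformly stable* if both limits hold uniformly over $\mathcal P_D$, for every $D$.

Uniformity matters because an experiment is typically sized to detect effects of order $T^{-1/2}$. Limits at a fixed instance say nothing about such effects. The following standard consequence of stability [6, 17] is proved in Appendix D.

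**Lemma 1.** *Let an algorithm be uniformly stable. Along any sequence of instances in $\mathcal P_D$ whose variances are bounded away from zero,*

$$
\Big(\sqrt{n_{a,T}}\,(\widehat\mu_{a,T}-\mu_a)/\widehat\sigma_{a,T}\Big)_{a\in[K]}\xrightarrow{\ \mathcal D\ }\mathcal N(0,I_K).
$$

### 3.1 The source of instability

The relevant feature of the prior is the function

$$
\lambda(r)=1+\log\frac{G(r)}{r\,g(r)}\ \ge 1. \tag{2}
$$

It compares the mass of all gaps below $r$ with the mass of gaps of order $r$. Informally, after $n$ observations the posterior treats two arms as tied until their $z$-score reaches about $\sqrt{2\lambda(n^{-1/2})}$. For the flat prior $\lambda\equiv1$, so noise alone crosses this threshold. If $\lambda(r)\to\infty$, a crossing is driven by the true gap and occurs at a predictable time.

## 4 Stabilizing priors

### 4.1 Theoretical guarantees

We first define the limiting allocation. For $0=d_1\le\dots\le d_k$, let $\bar d_j$ be the average of $d_1,\dots,d_j$, and put

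$$
V_0=0,\qquad V_j=\frac12\sum_{b\le j}(d_b-\bar d_j)^2,\qquad
\beta_a(d)=\min_{a\le j\le k}\ \max_{0\le i<a}\frac{V_j-V_i}{j-i}. \tag{3}
$$

Thus $\beta_a$ is the slope on $[a-1,a]$ of the greatest convex minorant of $j\mapsto V_j$ [18]. Since $V_j\ge d_j^2/4$ and $V_{j+1}-V_j=\frac{j}{2(j+1)}(d_{j+1}-\bar d_j)^2$, we have

$$
d_a^2/(4k)\le\beta_a(d)\le d_a^2/2. \tag{4}
$$

Set $\ell_a=\infty$ if $\Delta_a=0$. Otherwise set

$$
\Lambda_a(T)=\lambda(\Delta_a)+\log_+(T\Delta_a^2),\qquad
\ell_a=\max\left\{\frac{\lambda(\Delta_a)}{\beta_a(\Delta_1,\dots,\Delta_K)},\ \frac{2\Lambda_a(T)}{\Delta_a^2}\right\}.
$$

Finally, let

$$
n^\star_{a,T}=\min\{\nu^\star,\ell_a\},\qquad\text{where }\nu^\star\text{ solves }\sum_a\min\{\nu^\star,\ell_a\}=T. \tag{5}
$$

**Theorem 1 (Stability of exact Thompson Sampling).** *For every $K\ge2$ and regular $G$, the following are equivalent.*

1. *$G$ is slowly varying at zero: $G(2r)/G(r)\to1$, or equivalently $\lambda(r)\to\infty$, as $r\downarrow0$.*
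2. *Algorithm 1 is uniformly stable.*
3. *Algorithm 1 is stable when all arms are $\mathcal N(0,1)$.*

*When these conditions hold, for all $D,\varepsilon>0$,*

$$
\lim_{T\to\infty}\ \sup_{\mathcal P_D}\ \mathbb P\left(\max_a\left|\frac{n_{a,T}}{n^\star_{a,T}}-1\right|>\varepsilon\right)=0, \tag{6}
$$

*with $n^\star_{a,T}$ given by (5).*

Condition 1 holds whenever $\kappa>0$. At a fixed instance, (5) shares the horizon equally among the optimal arms and gives $n^\star_{a,T}\sim2\log T/\Delta_a^2$ for the others.

Under condition 1, Lemma 1 and (6) show that for every $v\ne0$ the interval

$$
v^\top\widehat\mu_T\ \pm\ z_{1-\alpha/2}\Big(\sum_a v_a^2\,\widehat\sigma_{a,T}^2/n_{a,T}\Big)^{1/2}
$$

covers $v^\top\mu$ with probability tending to $1-\alpha$. The convergence is uniform over instances in $\mathcal P_D$ with variances bounded away from zero.

**Regret comparison.** The function $\lambda$ also determines the cost of stability.

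**Theorem 2.** *Let $G$ be regular and slowly varying at zero.*

*(a) As $T\to\infty$, with constants depending on $G,K,D$,*

$$
\sup_{\mathcal P_D}\mathcal R(T)\asymp\sqrt{T\,\lambda(T^{-1/2})}.
$$

*(b) If $\kappa>0$, then at every instance*

$$
\limsup_{T\to\infty}\frac{\mathcal R(T)}{\log T}\le\sum_{a:\Delta_a>0}\frac2{\Delta_a}.
$$

Lai and Robbins [3] showed that the same sum is a lower bound on the limit inferior for unit-variance Gaussian rewards. Their bound applies to every algorithm with subpolynomial regret on all such instances. Part (b) is therefore optimal.

### 4.2 Illustrative examples

**Spike and slab.** Take $\kappa=1$ and $g(r)=1/(1+r^2)$. Then $\lambda(r)\sim\log(1/r)$. The algorithm is uniformly stable and Lai–Robbins optimal, with worst-case regret of order $\sqrt{T\log T}$.

**An iterated logarithm.** In the spirit of Robbins's mixing densities [19], take

$$
\kappa=1,\qquad g(r)=\frac1{r(1+r)\log^2(e^2+1/r)}.
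$$

Then $\lambda(r)\sim2\log\log(1/r)$. Both properties persist, and the worst-case regret falls to order $\sqrt{T\log\log T}$. No regular $G$ with an atom achieves a smaller order. Indeed, $\int_0^1e^{1-\lambda(r)}\,dr/r=\log(G(1)/\kappa)$ is finite, so $\lambda(r)>\log\log(1/r)$ for arbitrarily small $r$.

**Arbitrarily close to minimax.** Given $\omega_T\to\infty$, choose a smooth $f\ge1$ with $0\le f'\le1/2$, $f\to\infty$ and $f(\frac12\log T)=O(\omega_T^2)$. Put

$$
G(r)=\exp\Big(-\int_0^{\log(1/r)}e^{-f(w)}\,dw\Big)\quad(r\le1),\qquad g(r)=g(1)/r^2\quad(r>1).
$$

On $(0,1)$ we have $rg'/g=f'+e^{-f}-1\in[-1,0]$, so $G$ is regular. Also $\lambda(r)=1+f(\log(1/r))$. This fixed prior gives uniform stability with worst-case regret $O(\omega_T\sqrt T)$. By [11], the factor $\omega_T$ cannot be removed.

## 5 Outline of the proof of Theorem 1

By translation invariance we take $\mu_1=0$. Constants $c,C>0$ depend on $G,K,D$ and on any subscripts. Times are rounded down, and time indices are omitted when clear. Write $r_b=n_b^{-1/2}$ and $S_b(n)=\sum_{i\le n}\xi_{b,i}$.

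Given the level $m$, the arms compete through one-sided Bayes factors:

$$
\frac{\pi(a,m)}{\pi(b,m)}=\frac{M_b(m)}{M_a(m)},\qquad
M_b(m):=\frac{L_b(m)}{\phi_b(m)}=\int e^{n_b\delta(m-\widehat\mu_b)-n_b\delta^2/2}\,G(d\delta). \tag{7}
$$

Each $M_b$ is increasing. The first lemma shows that it is almost constant below the threshold of Section 3.1.

**Lemma 2.** *Let $G$ be regular. For one arm, with its index omitted, put $u=\sqrt n(m-\widehat\mu)$ and $\Psi=M(m)/G(r)$.*

*(a) $\big|\log\Psi-(u_+^2/2-\lambda(r))_+\big|\le C\log(2+|u|)$, and $\Psi\le C(1+e^{u_+^2-\lambda(r)})$.*

*(b) If $\lambda(r)\to\infty$ and $u^2=O(\lambda(r))$, then $\liminf\Psi\ge1$. If also $\limsup u_+^2/\lambda(r)<2$, then $\Psi\to1$.*

*(c) $M(m)\ge e^{-1}G\big(1/(\sqrt n+n(\widehat\mu-m)_+)\big)$.*

*(d) With $B=n|\widehat\mu|+\sqrt n$, we have $-B|m|-nm^2/2\le\log\big(L(m)/L(0)\big)\le B|m|$.*

The posterior couples the arms. Nevertheless, the sampled level obeys tail bounds that hold for every data set.

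**Lemma 3.** *Let $G$ be regular, $h>0$ and $0<\eta<1$.*

*(a) If $\widehat\mu_a\le y-h$, then $\pi_t(A=a,\ m>y)\le C_\eta\, e^{\lambda(h)-(1-\eta)n_ah^2/2}$.*

*(b) If $\widehat\mu_b\ge y+h$, then $\pi_t(m\le y)\le C(1+h\sqrt t)^{K+1}e^{K\lambda(h)-n_bh^2/2}$.*

These bounds give preliminary control of the counts.

**Lemma 4.** *Let $G$ be regular and slowly varying. Fix an arm with $\Delta=\Delta_a>0$, and let $0<\eta\le1/14$, $h=\eta\Delta$ and $\Lambda=\Lambda_a(T)$. Call a round low if its sampled level is at most $-2h$, and high otherwise.*

*(a) Up to time $T$, the expected number of high pulls of $a$ made with $n_a\ge2\Lambda/((1-7\eta)\Delta^2)$ is at most $C_\eta/\Delta^2$.*

*(b) Up to time $T$, the expected number of low rounds with $n_1>C_\eta\Lambda/\Delta^2$ is at most $C_\eta/\Delta^2$.*

*(c) $\mathbb E n_{a,T}\le C\,T^{1/3}(\Lambda/\Delta^2)^{2/3}$.*

*(d) For $\tau\ge C_\eta$, with probability at least $1-C_\eta\tau^{-1/2}$, every $t\ge\tau\lambda(\Delta)/\Delta^2$ satisfies*

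$$
\pi_t(m\le-2h)\le C_\eta\, e^{-c_\eta t\Delta^2}. \tag{8}
$$

The central step concerns arms whose gaps have a common order $\Delta$. On the time scale $\lambda(\Delta)/\Delta^2$, the posterior concentrates on the minimizers of a nonconvex cost. If noise could decide between competing minimizers, the counts would remain random. We show instead that the arms drop out at deterministic times.

**Lemma 5.** *Let $G$ be regular and slowly varying. Consider a sequence of instances in $\mathcal P_D$ and scales $\Delta\to0$ with $\Delta_b/\Delta\to d_b\in[0,\infty]$. Put $k=\max\{b:d_b<\infty\}$, $\beta_b=\beta_b(d_1,\dots,d_k)$ and $s=\lambda(\Delta)/\Delta^2$. Then for every $\tau>0$ and $b\le k$,*

$$
n_{b,\tau s}/s\xrightarrow{\ \mathbb P\ }\min\{\nu(\tau),1/\beta_b\},\qquad\text{where }\sum_{b\le k}\min\{\nu(\tau),1/\beta_b\}=\tau.
$$

Lemma 5 accounts for the first term of $\ell_a$. The second term comes from occasional pulls long after an arm has dropped out. Appendix A combines the two, and Appendix B proves the lemmas.

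## 6 Discussion

The instability of Thompson Sampling depends on the prior. A gap distribution that is slowly varying at zero removes it uniformly, and an atom at zero does so at no first-order cost in regret.

Several questions remain. We fix $K$ and give no rate in (6), and we expect convergence to be slow when $\lambda$ grows slowly. The Lai–Robbins bound in expectation is proved only for priors with an atom. We also do not know whether a nondegenerate prior under which the arms are independent can give uniform stability.

## Appendix A. Proof of the main theorem

We use the elementary Lemmas 6 and 7 of Appendix D throughout. The implication 2 ⇒ 3 is immediate.

Assume condition 1. We have $\nu^\star\ge T/K$ and $\ell_a\ge2(1+\log_+(T\Delta_a^2))/\Delta_a^2$, so $n^\star_{a,T}\to\infty$ uniformly. For 1 ⇒ 2 it remains to prove (6) along an arbitrary sequence of instances. We may pass to subsequences, and constants may depend on the sequence.

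Put $\bar\Delta=(\lambda(T^{-1/2})/T)^{1/2}$. Lemma 6(b) gives $\bar\Delta\to0$, $\lambda(\bar\Delta)/\bar\Delta^2\sim T$, and

$$
\Lambda_b(T)/\Delta_b^2\le CT(1+\log q)/q^2\qquad\text{whenever }q=\Delta_b/\bar\Delta\ge1. \tag{9}
$$

Assume that the gaps, their ratios, and their ratios to $\bar\Delta$ all converge in $[0,\infty]$. At any scale $\Delta$ as in Lemma 5, the indices $j>k$ eventually do not attain the minimum in (3). Hence

$$
\beta_b(\Delta_1,\dots,\Delta_K)/\Delta^2\to\beta_b(d_1,\dots,d_k)\qquad(b\le k). \tag{10}
$$

### A.1 Gaps of order at most $\bar\Delta$

Use the scale $\Delta=\bar\Delta$, for which $s\sim T$.

- If $d_b=0$, Lemma 6(b) gives $\ell_b/T\to\infty=1/\beta_b$.
- If $0<d_b<\infty$, then $\Lambda_b(T)\sim\lambda(\Delta_b)\sim\lambda(\bar\Delta)$. So (4) and (10) give $\ell_b/T\to1/\beta_b$.
- If $d_b=\infty$, then (4) and (9) give $\ell_b/T\to0$.

It follows that $\nu^\star/T\to\nu(1)$. Lemma 5 with $\tau=1$ proves the claim for every arm with $d_b<\infty$.

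### A.2 Larger gaps

Now let $\Delta=\Delta_a$ satisfy $\Delta/\bar\Delta\to\infty$. Write $\lambda=\lambda(\Delta)$, $s=\lambda/\Delta^2$, $\Lambda=\Lambda_a(T)$ and $\ell'=\lambda/\beta_a(\Delta_1,\dots,\Delta_K)$. Then $\Lambda\to\infty$, and eventually

$$
n^\star_{a,T}=\ell_a=\max\{\ell',2\Lambda/\Delta^2\}\asymp\Lambda/\Delta^2=o(T).
$$

For each fixed $\tau\ge4K^2$,

$$
n_{a,\tau s}=\ell'+o_{\mathbb P}(\ell_a). \tag{11}
$$

If $\Delta\to0$, this follows from Lemma 5 and (10), since $\nu(\tau)\ge4K\ge1/\beta_a$. Otherwise $s$ and $\ell'$ are bounded, and (11) is trivial.

**Upper bound.** Fix $\eta\le1/14$ and a large $\tau$. The expected number of low rounds preceded by a time satisfying (8) is at most $C_\eta/\Delta^2=o(\ell_a)$. By Lemma 4(a) and (d), with probability at least $1-C_\eta\tau^{-1/2}-o(1)$,

$$
n_{a,T}\le\max\Big\{n_{a,\tau s},\ \frac{2\Lambda}{(1-7\eta)\Delta^2}\Big\}+\eta\,\ell_a.
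$$

Use (11), then let $\tau\to\infty$ and $\eta\to0$. This gives $n_{a,T}\le(1+o_{\mathbb P}(1))\ell_a$.

**Lower bound.** By (11), $n_{a,T}\ge\ell'-o_{\mathbb P}(\ell_a)$. Since $\ell'\ge2\lambda/\Delta^2$, this suffices when $\log(T\Delta^2)=o(\lambda)$. We may therefore assume $\Lambda\le C\log(T\Delta^2)$.

Put $h=\eta\Delta$ and $N=2(1-7\eta)\Lambda/\Delta^2$. We must show that $\mathbb P(n_{a,T}\le N)\to0$. For some $c_0>0$ we have $\mathbb P(n_{a,T/2}\ge c_0/\Delta^2)\to1$, by Lemma 5 if $\Delta\to0$ and trivially otherwise.

Call an arm *heavy* if its count is at least $\sqrt{TN}$. Call a time $t\in[T/2,T)$ *deficient* if the following hold at $t$:

- $c_0/\Delta^2\le n_a\le N$ and $|S_a(n_a)|\le\eta\sqrt{n_a\Lambda}$;
- inequality (8) holds;
- every heavy arm $b$ has $\widehat\mu_b\le h$.

By Lemmas 4(d) and 7, outside an event of vanishing probability, $n_{a,T}\le N$ forces every $t\in[T/2,T)$ to be deficient.

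Consider a deficient time, a heavy arm $b$, and $|m|\le2h$. Then

$$
n_a(m-\widehat\mu_a)_+^2/2\le(1-7\eta)(1+3\eta)^2\Lambda\le(1-\eta)\Lambda,\qquad\lambda(r_a)\ge\lambda-C\log\Lambda.
$$

Lemma 2(a) and (c), with the monotonicity of $M_a$, give

$$
M_a(m)\le G(r_a)\,\Lambda^C(T\Delta^2)^{1-\eta},\qquad M_b(m)\ge c\,G\big(1/(T\Delta)\big).
$$

Since $r_a\le C\Delta$, Lemma 6(c) shows that $M_a(m)/M_b(m)\le(T\Delta^2)^{1-\eta/2}$ for large $T$.

The other values of $m$ are negligible. We have $\pi_t(m\le-2h)\to0$ by (8). Also $\pi_t(A=b,\ m>2h)\to0$ by Lemma 3(a), because $\sqrt{TN}\,\Delta^2/\Lambda\to\infty$. By (7), at every deficient time,

$$
\tfrac12\le K(T\Delta^2)^{1-\eta/2}\,p_{a,t}+\pi_t(A\text{ is not heavy}).
$$

Arm $a$ is pulled after at most $N$ deficient times. Arms that are not heavy receive at most $K\sqrt{TN}$ pulls in total. The expected number of deficient times is therefore at most

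$$
2K(T\Delta^2)^{1-\eta/2}N+2K\sqrt{TN}=o(T).
$$

Markov's inequality gives $\mathbb P(n_{a,T}\le N)\to0$. This proves (6).

### A.3 Necessity of slow variation

We use a local change of measure, in the spirit of [11]. Suppose that condition 3 holds and condition 1 fails. By Lemma 6, $\lambda(T^{-1/2})$ is bounded along some sequence $T\to\infty$. The counts are exchangeable at the tie, so stability gives $n_{b,t}/t\to1/K$ in probability.

Fix a large $R$, put $h=R/\sqrt T$, and lower the mean of arm $K$ to $-4h$. The likelihood ratio of its first $T$ rewards has second moment $e^{16R^2}$. Hence under this alternative we still have $n_{b,T/2}/T\to1/(2K)$ and $n_{b,T}/T\to1/K$ in probability.

By Lemma 7(a), with probability at least $1/2$ for large $T$, all counts exceed $T/(3K)$ and all sample means are within $h$ of the truth throughout $[T/2,T]$. Moreover $\lambda(h)\le C\log R$. Lemma 3 with $y=-2h$ then gives

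$$
p_{K,t}\le CR^Ce^{-cR^2}\le1/(2K)
$$

throughout this interval, if $R$ is large enough. On this event $n_{K,T}-n_{K,T/2}\le T/(4K)+o_{\mathbb P}(T)$, a contradiction. ∎

## Appendix B. Proof of key lemmas

### B.1 Proof of Lemma 2

Write $M=\int e^{uv-v^2/2}\,G_r(dv)$, where $G_r([0,v])=G(rv)$. Let $0<v_0\le1/(1+|u|)$. On $[0,v_0]$ the integrand is within $2(1+|u|)v_0$ of one. On $(v_0,\infty)$ the density of $G_r/G(r)$ is at most $Cv_0^{-C}e^{-\lambda(r)}$, by Lemma 6(b). Therefore

$$
|\Psi-1|\le2(1+|u|)v_0+Cv_0^{-C}e^{u_+^2/2-\lambda(r)}.
$$

The choice $v_0=1/(1+|u|)$ gives the upper bounds in (a), and $v_0=1/\lambda(r)$ gives (b). In both cases we also use that $\Psi$ is increasing in $u$.

Restricting the integral to $v\le1/(1+u_-)$ gives (c), and hence $\Psi\ge c/(1+|u|)$. For $u\ge0$, restricting it to $[u,u+1]$ gives $\Psi\ge c(1+u)^{-C}e^{u^2/2-\lambda(r)}$. These two bounds complete (a).

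For (d), note that $d\log L/du=-u+\bar v$, where $\bar v$ is the mean of the law proportional to $e^{uv-v^2/2}G_r(dv)$. Because $g$ is nonincreasing, this law is a mixture of the point mass at zero and truncations of $\mathcal N(u,1)$ to intervals $[0,w]$ with $w\le\infty$. Hence $0\le\bar v\le u_++1$, and

$$
-n(m-\widehat\mu)\le(\log L)'(m)\le n(\widehat\mu-m)_++\sqrt n.
$$

Integrating from $0$ to $m$ proves (d). ∎

### B.2 Proof of Lemma 3

**(a)** Put $x=\widehat\mu_a$ and $u=\sqrt{n_a}(y-x)$. We may assume $n_ah^2\ge1$. Split the event according to $m'=\max_{b\ne a}\theta_b$.

On $\{A=a,\ m'<x\le m\}$, the unnormalized density of $m$ is $\phi_a(m)Q(m)$, where

$$
Q(m)=\prod_{b\ne a}\int_{-\infty}^x\phi_b(\theta)\,g(m-\theta)\,d\theta
$$

is nonincreasing. Shifting $m$ by $y-x$ shows that $\int_y^\infty\phi_aQ\le e^{-u^2/2}\int_x^\infty\phi_aQ$. So this part contributes probability at most $e^{-u^2/2}$.

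For the part with $m'\ge x$, sum over the arm $b$ attaining $m'$ and apply Lemma 6(d) to the remaining gaps. Its unnormalized mass is at most $\int_x^\infty W(m')J(m')\,dm'$, where

$$
W=\sum_{b\ne a}\phi_b\prod_{j\ne a,b}L_j,\qquad
J(m')=\int\mathbb I\{m'+\delta>y\}\,\phi_a(m'+\delta)\,G(d\delta).
$$

The normalizing constant is at least $\int WL_a$. Let $w=\sqrt{n_a}(m'-x)\ge0$. Lemmas 6(d) and 2(a) give

$$
J(m')\le C\,G(r_a)\,e^{-\max(u,w)^2/2},\qquad L_a(m')\ge G(r_a)(2+w)^{-C}e^{-\lambda(r_a)}.
$$

Thus $J/L_a\le C(2+u)^Ce^{\lambda(r_a)-u^2/2}$. Finally, $\lambda(r_a)\le\lambda(h)+C\log(2+u)$ and $u^2\ge n_ah^2$. This proves (a).

**(b)** We may assume $r_b\le h$. We first show that for every arm $j$ and every $m$,

$$
L_j(m)\le Ce^{\lambda(h)}(1+h\sqrt t)\,L_j(m+h). \tag{12}
$$

Gaps $\delta>h$ contribute at most $CL_j(m+h)$ to $L_j(m)$, since $g(\delta)\le Cg(\delta+h)$. Gaps $\delta\le h$ contribute at most $G(h)\phi_j(\theta)$ for some $\theta\in[m-h,m]$. The inequality $\phi_j(\theta+z)+\phi_j(\theta-z)\ge2\phi_j(\theta)e^{-n_jz^2/2}$ gives

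$$
L_j(m+h)\ge g(3h)\int_{\theta-h}^{\theta+h}\phi_j\ge c\,g(h)\min\{h,r_j\}\,\phi_j(\theta),
$$

and (12) follows.

Now let $m\le y$. Both $\phi_b(m)$ and $L_b(m)$ are at most $e^{-n_bh^2/2}$ times their values at $m+h$. So if $a=b$ or $\widehat\mu_a\ge m+h$, then (12) yields

$$
\pi(a,m)\le C\big[e^{\lambda(h)}(1+h\sqrt t)\big]^{K-1}e^{-n_bh^2/2}\,\pi(a,m+h).
$$

For any other $a$, Lemma 2 gives $M_a(m)\ge c\,G(1/(\sqrt t+th))$ and $M_b(m)\le CG(h)$. Then $\pi(a,m)\le C(1+h\sqrt t)^2\pi(b,m)$, by (7) and Lemma 6(a). Sum over $a$ and integrate over $m\le y$. ∎

### B.3 Proof of Lemma 4

**(a)** By Lemma 7(a), the expected number of pulls of $a$ made with $\widehat\mu_a>-\Delta+h$ is at most $4/h^2$. In the remaining rounds, apply Lemma 3(a) with $y=-2h$ and margin $(1-3\eta)\Delta$. Since $(1-\eta)(1-3\eta)^2\ge1-7\eta$, each contributes at most $C_\eta e^{\lambda(\Delta)-\Lambda}\le C_\eta/(T\Delta^2)$.

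**(b)** Let $N=C_\eta\Lambda/\Delta^2$ with $C_\eta$ large, so that in particular $N\ge1$. The probability that $S_1(n)<-hn$ for some $n>N$ is $O(1/(T\Delta^2))$. When $n_1>N$ and $\widehat\mu_1\ge-h$, Lemma 3(b) gives the same bound for the probability of a low round.

**(c)** Take $\eta=1/14$ and $N$ as in (b). We may assume $N\le T$. By (a) and (b), it suffices to bound the number $U$ of low rounds with $n_1\le N$. Following Agrawal and Goyal [20], we charge these rounds to pulls of the best arm.

Let $m\le0$, $n_1=n\le N$ and $z=|S_1(n)|/\sqrt n$. Use $zv\le0.55z^2+5v^2/11$ in the integral for $M_1$. With Lemma 6(a), this gives

$$
M_1(m)\le e^{0.55z^2}\int e^{-\sqrt n|m|v-v^2/22}\,G_{r_1}(dv)\le Ce^{0.55z^2}\,G\Big(\frac1{\sqrt n+n|m|}\Big).
$$

Put $Y=1+\max_{b\ge2,\,i\le T}|S_b(i)|/\sqrt T$. For $b\ge2$, Lemma 2(c) gives $M_b(m)\ge c\,G(1/(Y\sqrt T+T|m|))$. The ratio of the two arguments of $G$ is at most $YT/n$.

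Let $Z=Z_1(N)$ be as in Lemma 7(b). By (7) and Lemma 6(c) with exponent $1/9$,

$$
\pi_t(m\le0)\le R_n\,p_{1,t},\qquad R_n=C\,(YT/N)^{1/9}(N/n)^{2/9}e^{0.55Z}.
$$

Condition on the entire noise array $\xi$. Each draw still has law $\pi_t$ given the past, and arm 1 is pulled at most once from each count $n$. Hence

$$
\mathbb E[U\mid\xi]\le\min\Big\{T,\sum_{n\le N}R_n\Big\}\le T^{1/4}\Big(\sum_{n\le N}R_n\Big)^{3/4}\le C\,T^{1/3}N^{2/3}\,Y^{1/12}e^{0.42Z}.
$$

The variables $Y$ and $Z$ are independent. We have $\mathbb EY\le C$ by Doob's inequality and $\mathbb Ee^{0.42Z}\le C$ by Lemma 7(b). This proves (c).

**(d)** Put $t_j=2^j\tau\lambda(\Delta)/\Delta^2$. If $\Delta_b>h/2$, then $\Lambda_b(t)/\Delta_b^2\le C_\eta\Lambda_a(t)/\Delta^2$. By (c) and Markov's inequality,

$$
\mathbb P(n_{b,t_{j+1}}\ge t_j/K)\le C_\eta\Big(\frac{\log(2^j\tau)}{2^j\tau}\Big)^{2/3}.
$$

Sum over $j\ge0$ and $b$, and apply Lemma 7(a) to the arms with $\Delta_b\le h/2$. With probability at least $1-C_\eta\tau^{-1/2}$, a most-pulled arm has sample mean at least $-h$ at every $t\ge t_0$. Its count is at least $t/K$, so Lemma 3(b) gives (8). ∎

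### B.4 Proof of Lemma 5

Write $\lambda=\lambda(\Delta)$, which tends to infinity. By Lemma 6(b), $\lambda(r_b)\sim\lambda$ whenever $n_b\asymp s$.

**Step 1: reduction to deterministic paths.** For each integer $H\ge1$, the following hold in probability:

$$
n_{b,Hs}\,\Delta_b=o(s\Delta)\quad(b>k),\qquad Z_b(Hs)=o(\lambda)\quad(b\in[K]), \tag{13}
$$

$$
\max_{t\le Hs}\Big|\sum_{K\le i<t}\frac{\mathbb I\{A_{i+1}=b\}-p_{b,i}}{n_{b,i}^{\rho}}\Big|=o(s^{1-\rho})\qquad\big(b\in[K],\ \rho\in\{0,\tfrac12\}\big). \tag{14}
$$

Indeed, with $q=\Delta_b/\Delta\to\infty$, Lemma 4(c) gives $\mathbb En_{b,Hs}\le C_Hs(q^{-2}\log q)^{2/3}$. The bound on $Z_b$ is Lemma 7(b). The martingales in (14) have variances $O(s)$ and $O(\log s)$, so Doob's inequality applies.

Place all runs on one probability space. Every subsequence has a further subsequence along which (13) and (14) hold almost surely for all $H$. Fix such an outcome. By the Arzelà–Ascoli theorem, it suffices to identify every locally uniform limit $x_b(\tau)$ of $n_{b,\tau s}/s$.

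Any such limit is Lipschitz and nondecreasing, with $x_b=0$ for $b>k$ and $\sum_{b\le k}x_b(\tau)=\tau$. By (13), $\max_{n\le Hs}|S_b(n)|=o(s\Delta)$. So on $t\le Hs$ the coefficients in Lemma 2(d) satisfy

$$
B_b\Delta+n_b\Delta^2=O(\lambda)\quad(b\le k),\qquad B_b\Delta+n_b\Delta^2=o(\lambda)\quad(b>k). \tag{15}
$$

We write the level as $m=-y\Delta$, and put $u_b=\sqrt{n_b}(m-\widehat\mu_b)$.

**Step 2: $x_a(\tau)>0$ for all $a\le k$ and $\tau>0$.** Suppose $x_a(\tau)=0$. Choose $b\le k$ and $\tau'<\tau$ with $0<x_b(\tau')<x_b(\tau)$. For $t\in[\tau's,\tau s]$ we then have $n_b\asymp s$ and $n_a=o(s)$.

Given $A=b$, the log density of $y$ relative to its value at zero lies between $-C\lambda(|y|+y^2)$ and $\lambda(C|y|-cy^2)$. This follows from (15) and Lemma 2(d). Hence some fixed bounded interval carries at least half of the conditional mass.

On that interval, Lemma 2(b) gives $M_b\ge G(r_b)/2$. For arm $a$, (13) and Lemma 6(b) give

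$$
u_a^2\le o(\lambda)+\tfrac29\log(s/n_a),\qquad\lambda\le2\lambda(r_a)+C\log(s/n_a).
$$

Thus $u_a^2-\lambda(r_a)\le\frac14\log(s/n_a)$ eventually. By Lemmas 2(a) and 6(c),

$$
M_a\le CG(r_a)(s/n_a)^{1/4}\le CG(r_b)(s/n_a)^{1/2}.
$$

It follows from (7) that $p_{a,t}/\sqrt{n_{a,t}}\ge c\,p_{b,t}/\sqrt s$. Sum over $t\in[\tau's,\tau s)$ and use (14). The left side is at most $2\sqrt{n_{a,\tau s}}+o(\sqrt s)=o(\sqrt s)$, while the right side has order $\sqrt s$. This is a contradiction.

**Step 3: local rules.** Fix $\tau>0$. For $b\le k$ define

$$
e_b(y)=\tfrac12x_b(d_b-y)_+^2,\qquad
f_b(y)=\begin{cases}\frac12x_b(d_b-y)^2,&e_b(y)\le1,\\ 1,&e_b(y)>1,\end{cases}\qquad
F=\sum_{b\le k}f_b.
$$

The set $\mathcal Y$ of minimizers of $F$ is a compact subset of $[0,d_k]$, and $e_1=0$ on it.

At time $\tau s$ we have $u_b=\sqrt\lambda\,[\sqrt{x_b}(d_b-y)+o(1)(1+|y|)]$ for $b\le k$. Apply Lemma 2(a) to these arms, and Lemma 2(d) with (15) to the others. Uniformly in $y\in\mathbb R$ and $a\le k$,

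$$
\log\pi(a,-y\Delta)=\text{const}-\lambda\big[F(y)+(e_a(y)-1)_+\big]+o(\lambda)(1+y^2).
$$

The bracket is at least $x_a(d_a-y)^2/2$, and it equals $\min F$ when $a=1$ and $y\in\mathcal Y$. Hence the posterior probability that $A\le k$ and $y$ lies outside a given neighborhood of $\mathcal Y$ tends to zero.

Slow variation gives $G(r_a)/G(r_1)\to1$. By (7) and Lemma 2(a) and (b), for each $a\le k$:

- $p_a\le p_1+o(1)$;
- $p_a-p_1\to0$ if $e_a<1$ on $\mathcal Y$;
- $p_a\to0$ if $e_a>1$ on $\mathcal Y$.

The last two conditions are open in $\tau$, because $\mathcal Y$ is upper semicontinuous. Integrate over time, using (14) and bounded convergence. The first statement shows that each $x_1-x_a$ is nondecreasing, so $\nu:=x_1$ is strictly increasing. The other two give:

- **(R1)** If $e_a<1$ on $\mathcal Y$, then $x_a-x_1$ is constant near $\tau$.
- **(R2)** If $e_a>1$ on $\mathcal Y$, then $x_a$ is constant near $\tau$.

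**Step 4: the rules determine the path.** Call $j\in[k]$ a *vertex* if $j=k$ or $\beta_j<\beta_{j+1}$. We have $V_i\ge\sum_{b\le i}\beta_b$, with equality at vertices. At a vertex $j$, therefore,

$$
\beta_j\ge V_j-V_{j-1}\ge\tfrac12(d_j-\bar d_j)^2,\qquad
\beta_{j+1}\le V_{j+1}-V_j<\tfrac12(d_{j+1}-\bar d_j)^2,
$$

where the second statement applies if $j<k$. The slopes are constant between vertices, and $d_b$ and $\bar d_j$ are nondecreasing. So for every vertex $j$,

$$
(d_b-\bar d_j)_+^2\le2\beta_b\quad(b\le j),\qquad(d_b-\bar d_j)_+^2>2\beta_b\quad(j<b\le k). \tag{16}
$$

*No arm leaves early.* Suppose that $j$ is a vertex, $x_1=\dots=x_j=\nu$ and $\nu\beta_j<1$. For any $y$, the arms $b\le j$ with $e_b(y)\le1$ form an initial segment $[i]$, possibly empty. Then

$$
\sum_{b\le j}f_b(y)\ge\nu V_i+j-i\ge\nu V_j.
$$

Equality throughout requires $i=j$ and $y=\bar d_j$, and by (16) it holds there. The remaining $f_b$ are nonincreasing on $(-\infty,\bar d_j]$. Hence $\mathcal Y\subset[\bar d_j,\infty)$, and (16) shows that (R1) applies to all $a\le j$.

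For small $\tau$, (R1) applies to every $a\le k$, so these coordinates start out equal. By continuation, $x_b=\nu$ as long as $\nu\beta_b\le1$. In particular, at all times,

$$
x_b\ge w_b:=\min\{\nu,1/\beta_b\}.
$$

*No arm leaves late or returns.* Suppose that $\nu\beta_j<1<\nu\beta_{j+1}$ for some $j<k$. We have just seen that $\mathcal Y\subset[\bar d_j,\infty)$. By (16), $F(\bar d_j)=\nu V_j+k-j$.

Fix $y>\bar d_j$. The set $\{b\le k:w_b(d_b-y)_+^2\le2\}$ is an initial segment $[i]$ with $i\ge j$. To see this, let $j'$ be the last vertex with $\bar d_{j'}\le y$. By (16), the set contains $[j']$ and nothing beyond the next vertex. Between these two vertices $w_b$ is constant.

Since $f_b$ is nondecreasing in $x_b$,

$$
F(y)\ge\sum_{b\le i}\tfrac12w_b(d_b-y)^2+k-i>\sum_{b\le i}w_b\beta_b+k-i=\nu V_j+k-j.
$$

The strict inequality follows from summation by parts. The weights $w_b$ are positive and nonincreasing, with $w_j>w_{j+1}$. The partial sums $\sum_{b\le l}[\frac12(d_b-y)^2-\beta_b]$ are nonnegative, and the one at $l=j$ is positive.

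Thus $\mathcal Y=\{\bar d_j\}$, and (16) shows that (R2) applies to every $b>j$. This argument omits only the finitely many times at which $\nu\beta_b=1$ for some $b$. By continuity, $x_b=\min\{\nu,1/\beta_b\}$ at all times. The identity $\sum_bx_b=\tau$ then gives $\nu=\nu(\tau)$. ∎

## Appendix C. Proof of Theorem 2

**(a)** Arms with $\Delta_a\le\bar\Delta$ contribute at most $T\bar\Delta$ to the regret. If $q=\Delta_a/\bar\Delta\ge1$, then Lemma 4(c) and (9) give

$$
\Delta_a\,\mathbb En_{a,T}\le CT\bar\Delta\,q^{-1/3}(1+\log q)^{2/3}\le CT\bar\Delta.
$$

For the lower bound, take $\Delta_2=\dots=\Delta_K=\bar\Delta$. Then $n^\star_{2,T}=T/K$ for large $T$, so (6) gives $\mathcal R(T)\ge cT\bar\Delta$. Finally, $T\bar\Delta=\sqrt{T\lambda(T^{-1/2})}$.

**(b)** Fix the instance, a suboptimal arm $a$, and $\eta$. By Lemma 4(a), the expected number of high pulls of $a$ is at most $2\log T/((1-7\eta)\Delta_a^2)+O(1)$. It remains to show that the expected number of low rounds is $o(\log T)$.

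By Lemma 4(b), we need only count low rounds with $n_1\le N$, where $N\asymp\log T$. Let $E_t$ be the event that (8) fails at time $t$. Fix $t_0$ and put $E=\bigcup_{t\ge t_0}E_t$. Times before $t_0$, and times at which (8) holds, contribute $O(1)$.

For the other times we use $M_b\ge\kappa$. By (7),

$$
\pi_t(m\le-2h)\le(K/\kappa)\,M_1(-2h)\,p_{1,t}.
$$

When $n_1=n$, we have $M_1(-2h)=\kappa+X_n$, where

$$
X_n=\int_0^\infty e^{-2hn\delta-\delta S_1(n)-n\delta^2/2}g(\delta)\,d\delta,\qquad
\mathbb EX_n\le\int_0^\infty e^{-2hn\delta}g(\delta)\,d\delta\to0.
$$

The event $E_t$ is determined by the first $t$ rounds, so we may replace $p_{1,t}$ by $\mathbb I\{A_{t+1}=1\}$ under the expectation. The remaining times therefore contribute at most

$$
\frac K\kappa\,\mathbb E\Big[\mathbb I_E\sum_{n\le N}(\kappa+X_n)\Big]\le KN\,\mathbb P(E)+o(N).
$$

By Lemma 4(d), $\mathbb P(E)\to0$ as $t_0\to\infty$. Letting $T\to\infty$, then $t_0\to\infty$, and then $\eta\to0$ completes the proof. ∎

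## Appendix D. Auxiliary lemmas

**Lemma 6.** *Let $G$ be regular, $r>0$ and $q\ge1$.*

*(a) $G(qr)\le qG(r)$ and $\int e^{-\delta/r}G(d\delta)\le G(r)$.*

*(b) $g(r)\le Cq^Cg(qr)$ and $|\lambda(qr)-\lambda(r)|\le C(1+\log q)$.*

*(c) $G$ is slowly varying at zero if and only if $\lambda(r)\to\infty$ as $r\downarrow0$. In that case $G(qr)\le C_\rho q^\rho G(r)$ for every $\rho>0$, whenever $qr\le1$.*

*(d) For $f\ge0$ and $h\ge0$, $\int_{[h,\infty)}f(\delta-h)\,G(d\delta)\le\int f\,dG$.*

*Proof.* The function $G$ is nonnegative and concave. This gives (a), where the second bound applies Jensen's inequality to $\int_0^\infty e^{-w}G(rw)\,dw$. Iterating the doubling condition and using (a) gives (b).

For (c), the equivalence follows from $c\,rg(r)\le G(2r)-G(r)\le rg(r)$. The bound follows by integrating $d\log G/d\log r=e^{1-\lambda(r)}$, which is at most one everywhere and at most $\rho$ near zero. Part (d) is the monotonicity of $g$. ∎

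**Lemma 7.** *Let $N\ge1$ and $h>0$.*

*(a) $\mathbb P(\exists n\ge N:|S_b(n)|\ge hn)\le2e^{-Nh^2/2}$, and $\sum_{n\ge1}\mathbb P(|S_b(n)|\ge hn)\le4/h^2$.*

*(b) The variable $Z_b(N)=\max_{n\le N}\big[S_b(n)^2/n-\frac19\log(N/n)\big]_+$ satisfies $\mathbb P(Z_b(N)>z)\le Ce^{-0.45z}$.*

*Proof.* Part (a) follows from the maximal inequality for the supermartingales $\exp(\pm hS_b(n)-nh^2/2)$.

For (b), split the range of $n$ into blocks $(0.9^{j+1}N,\,0.9^jN]$. The sub-Gaussian maximal inequality bounds the contribution of block $j$ by $2\exp\{-0.45(z+\frac j9\log\frac{10}9)\}$. Sum over $j\ge0$. ∎

**Proof of Lemma 1.** Put $N_a=\lfloor n^\star_{a,T}\rfloor$, and let $\sigma_a^2$ be the variance of arm $a$. Stability and Kolmogorov's inequality give $S_a(n_{a,T})-S_a(N_a)=o_{\mathbb P}(\sqrt{N_a})$.

The variables $S_a(N_a)/(\sigma_a\sqrt{N_a})$ are independent. They are asymptotically standard normal by Lyapunov's theorem, since the fourth moments are bounded and the variances are bounded below. Kolmogorov's inequality applied to the sums of $\xi_{a,n}^2-\sigma_a^2$ also gives $\widehat\sigma_{a,T}/\sigma_a\to1$ in probability. Slutsky's theorem finishes the proof. ∎
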